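# PIN: Near-Oracle Recovery of Evolving Gaussian-Noise Mechanisms under Unknown Bi-Hölder Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal causal representation learning usually recovers latent variables first and estimates causal mechanisms from them. We prove that mechanisms can be learned at a strictly faster rate than any method can learn the variables. We consider stable first-order latent dynamics with additive Gaussian noise, observed through an unknown bi-Hölder map. The mechanisms are nonparametric, smooth with invertible Jacobian near most visited states, and evolve with total variation at most a known $V$. From one unlabeled trajectory of length $T$, our estimator **PIN** recovers them on bounded regions of smoothness, up to one rigid motion. For every $\beta>0$ and large $T$, its time-averaged squared error is at most $T^{\beta}(T^{-1}+(V/T)^{2/3})$ with high probability. Up to $T^\beta$, this is the optimal rate for directly observed latents. The dimensions and the roughness of the mixing affect the required sample size but not the exponent. In contrast, for latent dimension $d\ge2$, the minimax squared error for the latent states is at least of order $T^{-2/(d+2)}$, even when the mechanism is known. For convex combinations of LeakyReLU mechanisms that remain contractive and well conditioned, we recover the evolving weighted causal graph at the faster rate. Given pure-domain data from affinely independent atoms, we also recover the mixing trajectory at that rate.

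## 1 Introduction

Causal representation learning (CRL) aims to describe a complex signal through a few latent variables and the mechanisms that link them. Often the mechanism is the object of interest. An engineer monitoring a machine wants to know when a coupling between two parts begins to change, and may care little about their exact positions. Fan et al. (2026) formalized this task in TRACE. They model the current mechanism as a convex combination of atomic mechanisms, learn an encoder on labeled pure domains, and estimate the mixing coefficients from the encoded test sequence.

Their guarantee assumes an exactly identified representation, and it contains an approximation term that does not decrease with the amount of data. A learned encoder is never exact. Its error is a fixed function of the state, so temporal averaging need not remove it. For a nonparametric mixing, this error also suffers from the curse of dimensionality. One would expect the mechanism estimate to inherit it.

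One of their experiments suggests otherwise. With a tenth of the training data, their latent recovery score falls from 0.963 to 0.752, while the trajectory correlation falls only from 0.986 to 0.960. This raises a basic question: **can a causal mechanism be learned more accurately than the variables on which it acts?** We show that it can, and that an unknown mixing costs nothing in the exponent of the rate.

**Our Approach.** We look for a signed weight $\Omega$ on a small neighborhood in observation space, and a vector $w$, such that
$$
\mathbb E\big[a(x_{t-1})\,\Omega(x_t)\,(F(x_{t+1})-w)\big]=0\qquad\text{for all features }a.
$$
Here $F$ is a fixed coarse feature vector. By the Markov property, the weight must annihilate smooth multiples of $v(z)-w$, where $v(z)=\mathbb E[F(x_{t+1})\mid z_t=z]$. Every smooth function that vanishes at $v^{-1}(w)$ is locally such a multiple. The weight therefore acts on smooth functions as evaluation at one latent point, and we call it a *pin*. Pins built at resolution $\delta$ have bias $O(\delta^k)$ for any prescribed $k$, while their sampling error grows by a power of $1/\delta$ that does not depend on $k$. A very coarse resolution is thus enough.

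**Contributions.** Our upper bounds assume stable first-order dynamics, additive Gaussian noise, bi-Hölder mixing and fixed dimensions.

1. **Point evaluation.** From a window on which the mechanism is nearly constant, and is smooth and nondegenerate near one designated state, we learn to evaluate smooth functions at prescribed latent points (Theorem 4.1).
2. **Mechanisms.** One unlabeled trajectory gives the evolving mechanism, where it is smooth, at the oracle rate up to $T^\beta$ (Theorem 4.2).
3. **Graphs and trajectories.** In the contractive, well-conditioned LeakyReLU model, we obtain end-to-end guarantees with no approximation floor and no scale calibration (Corollary 4.3).
4. **Separation.** For $d\ge2$ and fixed $V$, no estimator recovers the latent states at this rate (Theorem 4.4).

## 2 Related Work

**Causal Representation Learning.** Temporal dependence and auxiliary variables identify latent components under nonlinear mixing (Hyvärinen & Morioka, 2017; Khemakhem et al., 2020; Yao et al., 2022). Later results cover hidden regimes (Song et al., 2023; Balsells-Rodas et al., 2026), diffusion shifts (Wang et al., 2026), and instantaneous effects (Yamada et al., 2026). These are identifiability statements about population distributions. The finite-sample analyses of Lyu & Fu (2022) and Jiang (2026) concern latent recovery with neural encoders. To our knowledge, no earlier result gives mechanism rates whose exponent is unaffected by an unknown nonparametric mixing.

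**Measurement Error and Hidden Markov Models.** Hu & Schennach (2008) identify a latent variable from three conditionally independent measurements by diagonalizing an integral operator. Hu & Shum (2012) extend this approach to dynamics. Our moment condition is a localized form of their eigenvalue equation. What we add is a stability bound that avoids inverting the smoothing operator. With finitely many hidden states, binning is known to give root-$T$ estimates of mixture weights and transition matrices despite nonparametric emissions (Gassiat et al., 2018; Moss & Rousseau, 2024). We obtain a counterpart for continuous states and nonparametric, time-varying transitions.

**Bias Reduction and Adaptive Smoothing.** Removing nuisance bias to high order is also the goal of higher-order influence functions (Robins et al., 2008), where the attainable rates typically depend on the smoothness of the nuisance. We use local polynomial reproduction (Wendland, 2005), log-density differences as in Khemakhem et al. (2020), metric unfolding (Schönemann, 1970), and the bandwidth rule of Lepski et al. (1997).

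## 3 Problem Formulation

### 3.1 Generative Model

We observe $x_0,\dots,x_{T+1}\in\mathbb R^p$, generated by
$$
z_{t+1}=f_t(z_t)+\epsilon_{t+1},\qquad x_t=g(z_t).\tag{1}
$$
The noises $\epsilon_t\sim N(0,I_d)$ are independent, with density $\varphi$. The mechanisms $f_t:\mathbb R^d\to\mathbb R^d$ are deterministic Borel maps. A constant unknown noise covariance reduces to this case by whitening, with the assumptions imposed in the whitened coordinates.

**Assumption 3.1 (Bi-Hölder Mixing).** There are $\gamma\in(0,1]$ and constants $\kappa_R$ such that, for all $|z|\le R$ and $z'\in\mathbb R^d$, we have $|g(z)|\le\kappa_R$ and
$$
\min\{1,|g(z)-g(z')|\}\le\kappa_R|z-z'|^\gamma,\qquad \min\{1,|z-z'|\}\le\kappa_R|g(z)-g(z')|^\gamma .
$$

This includes all bi-Lipschitz embeddings. No differentiability is required.

**Assumption 3.2 (Stability).** For some $\rho<1$ and $\kappa$, we have $|z_0|\le\kappa$ and $|f_t(z)|\le\rho|z|+\kappa$ for all $t$ and $z$.

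Fix constants $M_1,M_2,\dots$ and let $0<r\le1$. A point $z$ is *$r$-regular* for $f$ if $|z|\le1/r$ and $f$ is smooth on the open ball $B(z,r)$, with $\|D^jf\|\le M_j$ there for all $j\ge1$. It is *$r$-nondegenerate* if, in addition, $\sigma_{\min}(Df(z))\ge r$.

**Assumption 3.3 (Nondegeneracy at Most Visited States).** There is a function $\varsigma$ with $\varsigma(r)\to0$ as $r\to0$ such that
$$
\frac1T\sum_{t=1}^T\mathbb P(z_t\text{ is not $r$-nondegenerate for }f_t)\le\varsigma(r).
$$

We call $d$, $p$ and the quantities in these assumptions the *class constants*. They are known and remain fixed as $T$ grows.

For an interval $I\subseteq\{1,\dots,T\}$, define
$$
V(I)=\sum_{t\in I}\sup_z\frac{|f_t(z)-f_{t-1}(z)|}{1+|z|},\qquad \mathcal E(I)=V(I)+|I|^{-1/2}.
$$
Let $V$ be a known upper bound on $V(\{1,\dots,T\})$, and put
$$
\Delta_T=T^{-1}+(V/T)^{2/3}.
$$

### 3.2 Mechanism Parameterization

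Our main theorems need no parametric form. An important special case is the model of Fan et al. (2026):
$$
f_t(z)=\sigma(W(t)z),\qquad W(t)=\sum_{k=0}^{K-1}\alpha_k(t)W^{(k)},\tag{2}
$$
where $\alpha(t)$ lies in the probability simplex. We take $\sigma$ to be LeakyReLU with known negative slope $a_0\in(0,1)$.

Suppose all singular values of every $W(t)$ lie in $[1/\kappa,\rho]$ and $|z_0|\le\kappa$. Then Assumption 3.2 holds. The map $f_t$ is locally linear off $d$ hyperplanes, with $\sigma_{\min}(Df_t)\ge a_0/\kappa$. The state $z_t$ has bounded first moment and lies within distance $r$ of a given hyperplane with probability at most $r$. Hence Assumption 3.3 holds too. Any bound on $\sum_t\|W(t)-W(t-1)\|_{\rm op}$ can serve as $V$.

### 3.3 Problem Statement

For a rigid motion $\mathcal R$ (reflections included), replacing $(g,f_t)$ by $(g\circ\mathcal R^{-1},\mathcal R\circ f_t\circ\mathcal R^{-1})$ preserves the law of the data. Our goal is to estimate all the $f_t$ up to one such motion, shared across time. In model (2), we also seek $W(t)$ and $\alpha(t)$.

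## 4 Recovery Theory

Proofs are in Appendix A. The estimators, described in Section 5, run in time polynomial in $T$ when the other parameters are fixed. "Large $T$" means above a threshold that depends only on the class constants and the fixed parameters of the statement.

### 4.1 Evaluation at Latent Points

**Theorem 4.1 (Learned Point Evaluation).** *Suppose Assumptions 3.1 and 3.2 hold. Fix $\beta>0$, $r\in(0,1]$ and $R\ge1$. There is an integer $k$ such that, for large $T$, the following holds with probability at least $1-1/T$.*

*Let $I$ be any interval with $\mathcal E(I)\le T^{-\beta}$, and let $t_\circ\in I$ be any time at which $z_{t_\circ}$ is $r$-nondegenerate for $f_{t_\circ}$. Given the observations, $I$ and $t_\circ$, Stage 1 of PIN defines functions $\Phi_y:\mathbb R^p\to[-T^\beta,T^\beta]$ for $|y|\le R$. There is a rigid motion $\mathcal R$ with $|\mathcal R(0)|\le1/r+1+\kappa$ such that, for every such $y$ and $z=\mathcal R^{-1}y$, the function $\Phi_y\circ g$ vanishes outside $B(z,1/R)$ and*
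$$
\left|\int\Phi_y(g(z'))\,\psi(z')\,dz'-\psi(z)\right|\le T^\beta\,\mathcal E(I)\,\|\psi\|_{C^k(B(z,1/R))}\tag{3}
$$
*for every $\psi\in C^k(B(z,1/R))$.*

The left side of (3) does not involve the mechanism from which $\Phi_y$ was learned. The same functions can therefore be used for mechanisms that never occur in $I$.

### 4.2 Recovery of Evolving Mechanisms

**Theorem 4.2 (Mechanism Recovery).** *Suppose Assumptions 3.1–3.3 hold, and fix $\beta,\eta>0$ and $r\in(0,1]$. For large $T$, PIN computes estimates $\hat f_t$ from one unlabeled trajectory such that, with probability at least $1-\eta$, a single rigid motion $\mathcal R$ satisfies*
$$
\frac1T\sum_{t=1}^T\ \sup_{z\text{ $r$-regular for }f_t}\big|\hat f_t(\mathcal Rz)-\mathcal Rf_t(z)\big|^2\le T^\beta\Delta_T .
$$

A supremum over the empty set is zero. For a fixed mechanism ($V=0$), the squared error is at most $T^{-1+\beta}$. For fixed $V>0$, it is $O(T^{-2/3+\beta})$.

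**Corollary 4.3 (Graphs and Mixing Trajectories).** *Consider model (2) under Assumption 3.1, with $|z_0|\le\kappa$ and all singular values of every $W(t)$ in $[1/\kappa,\rho]$, where $\rho<1$. Fix $K$ and $\beta,\eta>0$. For large $T$, each of the following holds with probability at least $1-\eta$.*

*(a) The unlabeled trajectory gives estimates $\hat W(t)$ such that, for one signed permutation matrix $\Pi$,*
$$
\frac1T\sum_{t=1}^T\|\hat W(t)-\Pi^\top W(t)\Pi\|_F^2\le T^\beta\Delta_T .
$$

*(b) Suppose also that $\|W^{(k)}\|_{\rm op}\le\rho$ for all $k$, and that a labeled trajectory of the same length, started with $|z_0|\le\kappa$, is available from each atom. Suppose the atoms are affinely independent, so that*
$$
\sigma_*:=\min\Big\{\big\|\textstyle\sum_kc_kW^{(k)}\big\|_F:\ \sum_kc_k=0,\ |c|=1\Big\}>0 .
$$
*Then there are estimates $\hat\alpha(t)$ with*
$$
\frac1T\sum_{t=1}^T|\hat\alpha(t)-\alpha(t)|^2\le\sigma_*^{-2}\,T^\beta\Delta_T .
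$$

### 4.3 Limits of Recovery

**Theorem 4.4 (Lower Bounds).** *The following hold for large $T$, with $c>0$ independent of $T$.*

*(a) Let $p=d\ge2$ and $z_0=0$, and let $f_t=f$ be any known Lipschitz mechanism satisfying Assumption 3.2. For every estimator $(\hat z_t)$, there is a $2$-bi-Lipschitz mixing with $g(0)=0$ under which, with probability at least $1/2$,*
$$
\inf_{\mathcal R\text{ rigid}}\frac1T\sum_{t=1}^T|\hat z_t-\mathcal Rz_t|^2\ge c\,T^{-2/(d+2)} .
$$

*(b) In model (2), let $g$ be the identity, let $z_0=0$, and let the atoms $I_d/4$ and $I_d/2$ be known. Let $1\le V\le T$. For every estimator of $\alpha$, there is a trajectory with $\sum_t\|W(t)-W(t-1)\|_{\rm op}\le V$ on which its time-averaged squared error is at least $c(V/T)^{2/3}$ with probability at least $1/2$.*

**Remark 4.5 (Separation).** To reach accuracy $\varepsilon$, a fixed mechanism needs $\varepsilon^{-2-o(1)}$ observations, while the latent states need at least order $\varepsilon^{-(d+2)}$. For $d=8$ and fixed $V$, the squared errors are $T^{-2/3+o(1)}$ for the mixing trajectory and at best $T^{-1/5}$ for the states. By part (b), the exponent $2/3$ cannot be improved even if the latents and atoms are revealed.

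**Remark 4.6 (Other Latent Processes).** Let $L$ latent vectors have any joint density with bounded $C^k$ norm, and suppose $n$ fresh independent copies are observed through the same $g$. Applying (3) to one vector at a time shows that the sample mean of $\prod_{l=1}^L\Phi_{y_l}(x^{(l)})$ estimates this density at $(\mathcal R^{-1}y_l)_l$. Its root mean squared error, given the $\Phi_y$, is $O(T^{L\beta}(\mathcal E(I)+n^{-1/2}))$. The new data need not be Gaussian or Markov.

## 5 Method

Write $\hat{\mathbb E}_I$ for the average over $t\in I$.

### 5.1 Stage 1: Learning Point Evaluations

**Cells.** Let $\delta=T^{-\tau}$, where the small constant $\tau$ is chosen in Appendix A.1. Put $R_1=R+1/r+\kappa+5$. Take a fixed box with integer corners that contains the unit neighborhood of $g(B(0,R_1))$; Assumption 3.1 provides one. Divide it into dyadic cubes whose side is within a factor of two of $\delta^{4/\gamma^3}$.

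These cubes and the complement of the box are the *cells*. Let $N$ be their number. A *step function* is a function constant on each cell. Set
$$
\ell=\delta^{3/\gamma^2},\qquad \Xi=\delta^{-1}\ell^{-d},\qquad \theta=\delta\ell^d/N .
$$
Let $F$ be the vector of indicators of a coarser dyadic partition of the box. Its side is a constant, small enough that every coarse cube meeting $g(B(0,R_1))$ has a preimage of diameter at most $1/4$.

**Pins.** Among the observations in $I$ within distance $s_1$ of $x_{t_\circ}$, choose a maximal $s_2$-separated set of *anchors*. Anchor $0$ is $x_{t_\circ}$ itself. The constants $s_1,s_2$ are chosen in Appendix A.3. For each anchor $i$, let $\Omega_i$ be the weight in a minimizer of
$$
\big|\hat{\mathbb E}_I\Omega(x_t)-1\big|+\sum_{\text{cells }S}\Big|\hat{\mathbb E}_I\big[\mathbf 1_S(x_{t-1})\,\Omega(x_t)\,(F(x_{t+1})-w)\big]\Big|_1 .\tag{4}
$$
Here $\Omega$ ranges over step functions bounded by $\Xi$ and supported on cubes within distance $\delta^{1/\gamma}$ of the anchor. The entries of $w$ range over $\{0,1/T,\dots,1\}$. For each $w$, this is a linear program.

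**Coordinates.** Compute
$$
L_{ij}=\log\hat{\mathbb E}_I[\Omega_i(x_t)\Omega_j(x_{t+1})],\qquad G_{ij}=L_{ij}-L_{0j}-L_{i0}+L_{00}.
$$
Keep the $d$ columns of $G$ that maximize the least singular value, and call the resulting rows $\omega_i\in\mathbb R^d$. Fit
$$
L_{i0}-L_{00}\approx-\tfrac12\omega_i^\top\Gamma\omega_i+b^\top\omega_i\tag{5}
$$
by least squares over symmetric $\Gamma$ and vectors $b$. Set $\hat\mu_i=\hat\Gamma^{1/2}\omega_i$.

**Evaluators.** For a query $y$ and a cell $S$, put
$$
\pi_{iS}=\frac{\hat{\mathbb E}_I[\Omega_i(x_t)\mathbf 1_S(x_{t+1})]}{\varphi(y-\hat\mu_i)} .
$$
*Accept* $S$ if $\pi_{0S}\ge\theta/2$ and $|\pi_{iS}/\pi_{0S}-1|\le\delta^2$ for all $i$. Among step functions bounded by $\Xi$ and supported on accepted cells, let $\Phi_y$ minimize
$$
\max_i\Big|\sum_S\Phi(S)\,\pi_{iS}-1\Big| .\tag{6}
$$

### 5.2 Stage 2: Mechanism Trajectory Inference

Let $m=\lfloor\min\{T,(T/V)^{2/3}\}\rfloor$ and $I_{t,h}=[t-h,t+h]\cap\{1,\dots,T\}$. Draw $t_\circ$ uniformly from $\{1,\dots,T\}$ and run Stage 1 once, on $I_{t_\circ,m}$.

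Let $\mathbf e_0=0$ and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For each dyadic $h\le m$, define
$$
\big(\hat f_t^{\,h}(y)\big)_j=\frac12+\log\frac{\sum_{s\in I_{t,h}}\Phi_y(x_s)\Phi_{\mathbf e_j}(x_{s+1})}{\sum_{s\in I_{t,h}}\Phi_y(x_s)\Phi_{\mathbf e_0}(x_{s+1})},\qquad j=1,\dots,d.\tag{7}
$$
Project this vector onto a fixed ball containing all possible true values. If any operation in either stage is undefined, return zero.

Finally, with $B_T=T^{\beta/5}$, set $\hat f_t(y)=\hat f_t^{\,h}(y)$ for the largest $h$ such that
$$
|\hat f_t^{\,h}(y)-\hat f_t^{\,h'}(y)|\le4B_T\,h'^{-1/2}\quad\text{for all dyadic }h'\le h.\tag{8}
$$

## 6 Conclusion

In the model studied here, accurate latent recovery is not a prerequisite for accurate mechanism recovery. Three consecutive observations contain enough information to remove the bias of a coarse representation to any fixed order. Evolving mechanisms can then be estimated with the same exponent as if the latents were observed.

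**Limitations.** Stage 1 requires first-order dynamics with additive Gaussian noise of constant covariance. The mechanisms must be smooth where they are estimated, and the class constants and $V$ must be known. The sample-size threshold can be very large when $d$ or $p$ is large, or when $\gamma$ or $\beta$ is small. We do not claim polynomial dependence on dimension, and we report no experiments. Our theorems concern PIN and do not analyze the TRACE estimator. Whether the factor $T^\beta$ can be removed is open.

## A Proofs and Theoretical Foundations

### A.1 Conventions and Concentration

Constants $c,C>0$ may depend on all fixed parameters, including $k$. We write $O^*(e)$ for a quantity bounded by $C\delta^{-A}e$, where **the exponent $A$ depends only on $d,p,\gamma$**. In particular, $N$, $\Xi$, $1/\theta$ and $\log T$ are all $O^*(1)$.

Only finitely many exponents $A$ occur below, and none depends on $k$ or $\tau$. We can therefore fix $\tau\le1/3$ so small that every factor $C\delta^{-A}$ is at most $\delta^3\theta T^\beta$ for large $T$. We then set $k=\lceil1/\tau\rceil$.

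In Appendices A.3 and A.4, $I$ is the interval of Theorem 4.1 and $\mathcal E=\mathcal E(I)\le T^{-\beta}$. Our choices give
$$
\delta^k\le1/T\le\mathcal E,\qquad |O^*(\mathcal E)|\le\min\{T^\beta\mathcal E,\ \delta^3\theta\}.\tag{9}
$$
By Assumption 3.1, every cell meeting $g(B(0,R_1))$ has a preimage of diameter at most $C\delta\ell$.

For step functions $a,\Omega,H$ and an interval $I$, define
$$
\Lambda_\Omega(\psi)=\int\Omega(g(z))\psi(z)\,dz,\qquad \tilde H(\mu)=\Lambda_H(\varphi(\cdot-\mu)),
$$
$$
u_a(z)=\hat{\mathbb E}_I\big[a(x_{t-1})\,\varphi(z-f_{t-1}(z_{t-1}))\big].
$$
Write $u$ for $u_a$ with $a\equiv1$. Both $u_a$ and $\tilde H$ are Gaussian convolutions. Their derivatives of each fixed order are thus bounded by $C\|a\|_\infty$ and $C\|H\|_\infty$, respectively, however rough $g$ is.

**Lemma A.1.** *Under Assumptions 3.1 and 3.2, for large $T$, the following hold for all intervals $I$ with probability at least $1-1/T$.*

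*(a) Let $a,\Omega,H$ be step functions bounded by one, with $\Omega\circ g$ supported in $B(0,R_1)$. For every $s\in I$,*
$$
\hat{\mathbb E}_I[a(x_{t-1})\Omega(x_t)H(x_{t+1})]=\Lambda_\Omega\big(u_a\cdot(\tilde H\circ f_s)\big)+O^*(\mathcal E(I)).
$$

*(b) If $|I|\ge\log^2T$, then $u\ge c$ on $B(0,R_1)$.*

*Proof.* (a) First let the three functions be cell indicators, and let $Y_t$ be the product being averaged. Along each parity of $t$, the variables $Y_t-\mathbb E[Y_t\mid z_{0:t-1}]$ are bounded martingale differences. Azuma's inequality bounds their average over $I$ by $|I|^{-1/2}\log T$, except with probability $Ce^{-c\log^2T}$. Take a union bound over at most $T^2N^3$ choices. Linearity extends the bound to step functions at the cost of a factor $N^3$.

The conditional expectation is
$$
a(x_{t-1})\int\varphi(z-f_{t-1}(z_{t-1}))\,\Omega(g(z))\,\tilde H(f_t(z))\,dz .
$$
Replacing $f_t$ by $f_s$ in the last factor changes it by at most $CV(I)$. Averaging gives (a).

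(b) Gaussian concentration gives $\max_t|\epsilon_t|\le\log T$ and $\hat{\mathbb E}_I|\epsilon_t|\le2\sqrt d$ for all such intervals, except with probability $o(1/T)$. The inequality $|z_t|\le\rho|z_{t-1}|+\kappa+|\epsilon_t|$ then gives $\max_t|z_t|\le C\log T$. Summing it over $I$ gives $\hat{\mathbb E}_I|z_{t-1}|\le C$. Hence at least half of the Gaussian centers defining $u$ lie in a fixed ball. ∎

We work on this event in Appendices A.3–A.6. It is uniform over step functions, so it applies to weights chosen from the data.

### A.2 Two Approximation Lemmas

Call a cell *heavy* if its preimage has Lebesgue measure at least $\theta$.

**Lemma A.2 (Exact Weights Exist).** *For $|z|\le R_1-1$, there is a step function $\Omega^z$ supported on heavy cells meeting $g(B(z,\ell))$ such that $\|\Omega^z\|_\infty\le C\ell^{-d}$ and*
$$
|\Lambda_{\Omega^z}(\psi)-\psi(z)|\le C\delta^k\|\psi\|_{C^k(B(z,2\ell))}.
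$$

*Proof.* Let $U$ be the union of the preimages of those cells. It lies in $B(z,2\ell)$ and covers $B(z,\ell)$ except for measure at most $N\theta=\delta\ell^d$. By scaling and equivalence of norms, every polynomial $q$ of degree less than $k$ satisfies
$$
\sup_{B(z,2\ell)}\big(|q|+\ell|\nabla q|\big)\le C\ell^{-d/2}\|q\|_{L^2(U)}\tag{10}
$$
once $\delta$ is small.

Let $P$ be the orthogonal projection in $L^2(U)$ that averages over each cell preimage. These preimages have diameter at most $C\delta\ell$, so (10) gives $\|q-Pq\|\le C\delta\|q\|$. Thus $\langle Pq,Pq'\rangle$ is an inner product on these polynomials, uniformly equivalent to that of $L^2(U)$.

Let $q_z$ represent evaluation at $z$ in this inner product. Then $\int_U(Pq_z)\,q=q(z)$ for all $q$. By (10), $\|q_z\|_{L^2(U)}\le C\ell^{-d/2}$, and so $\sup_U|q_z|\le C\ell^{-d}$. Define $\Omega^z$ by $\Omega^z\circ g=Pq_z$ on $U$, and zero on all other cells. Taylor's theorem gives the claim. ∎

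Call a list of points $\mu_i$ *norming* if their number and norms are at most $C$, and $\max_i|q(\mu_i)|\ge c\|q\|$ for every polynomial of degree less than $k$. Here $\|q\|$ is the coefficient norm. Any sufficiently fine net of a fixed ball, of bounded cardinality, is norming.

**Lemma A.3 (Gaussians Span Local Expansions).** *Let $(\mu_i)$ be norming, and let $\nu_i$ be probability measures supported within distance $o(1)$ of $\mu_i$. Let $|z|\le R_1$, and let $\psi$ have $C^k$ norm at most one on a ball of radius $O(\delta)$ centered at $z$. Then there are coefficients $|b_i|\le C$ such that, on this ball,*
$$
\Big|\psi-\sum_ib_i\,(\nu_i*\varphi)\Big|\le C\delta^k .
$$

*Proof.* For a multi-index $n$, we have $\partial^n\varphi(z-\mu)=\varphi(z-\mu)\,\mathrm{He}_n(\mu-z)$. The Hermite polynomials with $|n|<k$ form a basis of the polynomials of degree less than $k$. By the norming property, the matrix $(\partial^n\varphi(z-\mu_i))_{n,i}$ has full row rank, with least singular value at least $c$. Averaging column $i$ over $\nu_i$ changes it by $o(1)$. We can therefore match all derivatives of $\psi$ at $z$ of order less than $k$ using bounded coefficients. Apply Taylor's theorem to the difference. ∎

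The coefficients in Lemma A.3 do not grow as $\delta$ shrinks. This is why the exponents $A$ do not depend on $k$.

### A.3 Pins Are Point Evaluations

Write $f=f_{t_\circ}$ and $z_\circ=z_{t_\circ}$. Fix $r'\le r/2$ such that $\sigma_{\min}(Df)\ge r/2$ on $U_\circ=B(z_\circ,r')$. Choose $s_1$ so that $|g(z)-x_{t_\circ}|\le s_1$ implies $z\in U_\circ$.

For $z\in U_\circ$, let $S(z)$ be the union of the cells meeting $g(B(z,\delta))$. Its preimage lies between $B(z,\delta)$ and $B(z,2\delta)$. Lemma A.1 and (9) give
$$
\hat{\mathbb E}_I\mathbf 1_{S(z)}(x_t)\ge c\delta^d,\qquad \hat{\mathbb E}_I\mathbf 1_{S(z)}(x_{t-1})\ge c\delta^d,\tag{11}
$$
where we used that the two averages differ by at most $1/|I|$.

There is a fixed $r''>0$ such that $g$ maps $B(z_\circ,2r'')$ into $B(x_{t_\circ},s_1)$. By (11), the latent states of the anchors form a $(Cs_2^\gamma+o(1))$-net of $B(z_\circ,r'')$. By the inverse function theorem, the image of this ball under $f$ contains a ball of fixed radius about $f(z_\circ)$. Choose $s_2$ small enough that:

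- the anchor states are norming;
- their images under $f$ are norming;
- the convex hull of these images contains $B(f(z_\circ),c)$.

The number of anchors is bounded by a constant. All three properties survive $o(1)$ perturbations of the states, with smaller constants.

**Lemma A.4 (Pinning).** *For each anchor $i$, there is a point $\zeta_i$ within distance $o(1)$ of its latent state such that*
$$
\Lambda_{\Omega_i}(\psi)=\frac{\psi(\zeta_i)}{u(\zeta_i)}+O^*(\mathcal E)\,\|\psi\|_{C^{k+1}(B(z_\circ,r))}.\tag{12}
$$

*Proof.* Let $z$ be the anchor's latent state. Put $\Lambda=\Lambda_{\Omega_i}$ and $v=\tilde F\circ f$. The functional $\Lambda$ is supported in $B(z,C\delta)$ and has total variation $O^*(1)$.

**Step 1: The minimum is small.** The weight $\Omega^z/u(z)$ from Lemma A.2 is feasible in (4) for large $T$. Pair it with the grid point nearest to $v(z)$. By Lemmas A.1 and A.2, its objective value is $O^*(\mathcal E)$. Applying Lemma A.1 to the minimizer $(\Omega_i,w)$ now gives
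$$
\Lambda(u)=1+O^*(\mathcal E),\qquad \Lambda\big(u_a\,(v-w)\big)=O^*(\mathcal E)\tag{13}
$$
for every step function $a$ bounded by one.

**Step 2: The past supplies all smooth multipliers.** Choose points $z^l\in U_\circ$ whose images $f(z^l)$ are norming, and let $a_l=\mathbf 1_{S(z^l)}$. By (11), $u_{a_l}$ equals $\nu_l*\varphi$ times a number that is at least $c\delta^d$. Here $\nu_l$ is the empirical law of $f_{t-1}(z_{t-1})$ over the times $t\in I$ with $x_{t-1}\in S(z^l)$. It is supported within $C(\delta+V(I))=o(1)$ of $f(z^l)$. Lemma A.3 and (13) yield
$$
\Lambda\big(\chi\,(v_j-w_j)\big)=O^*(\mathcal E)\,\|\chi\|_{C^k(B(z,C\delta))}\tag{14}
$$
for every coordinate $j$ and every $\chi$.

**Step 3: The future supplies a chart.** Let $\mu=f(z)$ and let $n$ be a unit vector. Let $E$ be the union of the preimages of the coarse cubes meeting $g(B(\mu+n,1/4))$. Then $B(\mu+n,1/4)\subseteq E\subseteq B(\mu+n,1/2)$. Summing over these cubes gives
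$$
\sum_j\partial_n\tilde F_j(\mu)=\int_E\langle n,z'-\mu\rangle\,\varphi(z'-\mu)\,dz'\ge c .
$$
Hence $\sigma_{\min}(Dv(z))\ge c$.

By the Cauchy–Binet formula, some $d$ coordinates of $v$ have a uniformly invertible Jacobian at $z$. Denote them by $\bar v$, and the corresponding coordinates of $w$ by $\bar w$. The inverse function theorem gives a constant $c_1>0$ such that $\bar v$ maps a neighborhood of $z$ inside $B(z_\circ,r)$ diffeomorphically onto $B(\bar v(z),c_1)$. This neighborhood contains $B(z,c)$, and the inverse has bounded $C^{k+1}$ norm.

**Step 4: Division.** Suppose $|\bar w-\bar v(z)|\ge c_1/2$. Then some $|v_j-w_j|$ is at least $c$ on $B(z,C\delta)$. Taking $\chi=u/(v_j-w_j)$ in (14) gives $\Lambda(u)=O^*(\mathcal E)$, which contradicts (13) and (9).

We may therefore define $\zeta_i=\bar v^{-1}(\bar w)$. On the chart,
$$
\psi-\psi(\zeta_i)=(\bar v-\bar w)\cdot\int_0^1\nabla(\psi\circ\bar v^{-1})\big(\bar w+s(\bar v-\bar w)\big)\,ds .
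$$
The integral has $C^k$ norm at most $C\|\psi\|_{C^{k+1}}$. By (14),
$$
\Lambda(\psi)=\psi(\zeta_i)\Lambda(1)+O^*(\mathcal E)\|\psi\|_{C^{k+1}}.
$$
Taking $\psi=u$ gives $\Lambda(1)=1/u(\zeta_i)+O^*(\mathcal E)$, which proves (12).

**Step 5: Location.** Apply (12) to $\psi=|\cdot-z|^{2k}$. The support bound gives $\Lambda(\psi)=O^*(\delta^{2k})$. Hence $|\zeta_i-z|^{2k}=O^*(\mathcal E)=o(1)$. ∎

### A.4 Proof of Theorem 4.1

Put $\mu_i=f(\zeta_i)$. For any step function $H$, Lemma A.1 and (12) give
$$
\hat{\mathbb E}_I[\Omega_i(x_t)H(x_{t+1})]=\Lambda_H(\varphi(\cdot-\mu_i))+O^*(\mathcal E)\|H\|_\infty.\tag{15}
$$

**Step 1: Coordinates.** Take $H=\Omega_j$ and use (12) again. The main term $\varphi(\zeta_j-\mu_i)/u(\zeta_j)$ lies between two positive constants. Therefore, up to errors $O^*(\mathcal E)$,
$$
G_{ij}=\langle\mu_i-\mu_0,\ \zeta_j-\zeta_0\rangle,\qquad L_{i0}-L_{00}=-\tfrac12|\mu_i-\mu_0|^2+\langle\mu_i-\mu_0,\ \zeta_0-\mu_0\rangle .
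$$
Both lists of points are norming, so some choice of $d$ columns of $G$ has least singular value at least $c$. The selected columns have this property too.

Let $Z$ have rows $\zeta_j-\zeta_0$ for the selected indices $j$. Then $\|Z\|,\|Z^{-1}\|\le C$ and $\omega_i=Z(\mu_i-\mu_0)+O^*(\mathcal E)$. Without the error terms, (5) holds exactly with $\Gamma=(ZZ^\top)^{-1}$. Since $k\ge3$, the norming property bounds the least singular value of the regression design from below. Thus $\hat\Gamma=\Gamma+O^*(\mathcal E)$.

The matrix $Q=\Gamma^{1/2}Z$ is orthogonal. Setting $\mathcal Rz=Q(z-\mu_0)$, we obtain
$$
\hat\mu_i=\mathcal R\mu_i+O^*(\mathcal E).
$$
Assumption 3.2 gives $|\mathcal R(0)|=|\mu_0|\le1/r+1+\kappa$.

**Step 2: Accepted cells.** Fix $|y|\le R$ and let $z=\mathcal R^{-1}y$. By (15) and Step 1,
$$
\pi_{iS}=\pi^*_{iS}+O^*(\mathcal E),\qquad \pi^*_{iS}=\int_{g^{-1}(S)}\frac{\varphi(z'-\mu_i)}{\varphi(z-\mu_i)}\,dz'.\tag{16}
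$$
If $S$ is heavy and meets $g(B(z,\ell))$, the integrand is $1+O(\ell)$. Since $\ell\le\delta^3$, (9) shows that $S$ is accepted.

Conversely, let $S$ be accepted. Then $|\pi^*_{iS}/\pi^*_{0S}-1|\le2\delta^2$ for all $i$. Let $\nu$ be the probability measure on $g^{-1}(S)$ with density proportional to $\varphi(\cdot-\mu_0)$, and put $\vartheta_i(z')=\langle\mu_i-\mu_0,z'-z\rangle$. A direct calculation gives
$$
\pi^*_{iS}/\pi^*_{0S}=\int e^{\vartheta_i}\,d\nu .
$$

The convex hull of the $\mu_i$ contains $B(\mu_0,c)$. Hence $\max_i\vartheta_i(z')\ge c|z'-z|$. There are also weights $\lambda_i\ge c$, summing to one, with $\sum_i\lambda_i(\mu_i-\mu_0)=0$. To obtain them, mix the uniform weights with convex weights that represent a small negative multiple of the mean of the $\mu_i-\mu_0$. Consequently,
$$
2\delta^2\ge\int\sum_i\lambda_i\big(e^{\vartheta_i}-1-\vartheta_i\big)\,d\nu\ge c\int|z'-z|^2\,d\nu(z').
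$$
So $g^{-1}(S)$ contains a point within $C\delta$ of $z$. By the diameter bound, the whole preimage lies in $B(z,C\delta)$.

**Step 3: Evaluation.** By Step 2, the weight $\Omega^z$ is feasible in (6). Lemma A.2 and (16) show that its objective value is $O^*(\mathcal E)$. The minimizer therefore satisfies
$$
\Lambda_{\Phi_y}(\varphi(\cdot-\mu_i))=\varphi(z-\mu_i)+O^*(\mathcal E)\qquad\text{for all }i.
$$
The functional $\psi\mapsto\Lambda_{\Phi_y}(\psi)-\psi(z)$ is supported in $B(z,C\delta)$ and has total variation $O^*(1)$. Lemma A.3, with $\nu_i$ the point mass at $\mu_i$, gives
$$
\Lambda_{\Phi_y}(\psi)=\psi(z)+O^*(\mathcal E)\,\|\psi\|_{C^k(B(z,C\delta))}.\tag{17}
$$
For large $T$, we have $C\delta\le1/R$ and $\Xi\le T^\beta$. Now (9) proves the theorem. ∎

### A.5 Proof of Theorem 4.2

If $m<T^{\beta/2}$, then $T^\beta\Delta_T\ge T^{\beta/2}/2$, and any bounded estimator satisfies the claim. Assume $m\ge T^{\beta/2}$.

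**Step 1: Choosing the window.** Choose $r_\circ$ with $\varsigma(r_\circ)\le\eta/4$. Since $t_\circ$ is uniform,
$$
\mathbb E\,V(I_{t_\circ,m})\le3mV/T\le3m^{-1/2}.
$$
With probability at least $1-\eta/2$, the state $z_{t_\circ}$ is thus $r_\circ$-nondegenerate and $\mathcal E(I_{t_\circ,m})\le Cm^{-1/2}\le T^{-\beta/5}$.

Apply Theorem 4.1 with parameters $\beta/5$, $r_\circ$ and $R=1/r+C_0+1$, where $C_0=1/r_\circ+1+\kappa$. Then $|\mathcal R(0)|\le C_0$, and $C_0$ does not depend on $r$. By the convention of Appendix A.1, every factor hidden in $O^*$ is now at most $B_T$.

**Step 2: One bandwidth.** Let $z$ be $r$-regular for $f_t$, let $y=\mathcal Rz$, and let $\log^2T\le h\le m$. Apply Lemma A.1 on $I_{t,h}$. Then apply (17), first to $\Phi_{\mathbf e_j}$ and then to $\Phi_y$. The second application is valid because $f_t$ is smooth on $B(z,r)$. With $u$ computed on $I_{t,h}$, we get
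$$
\frac1{|I_{t,h}|}\sum_{s\in I_{t,h}}\Phi_y(x_s)\Phi_{\mathbf e_j}(x_{s+1})=u(z)\,\varphi\big(\mathbf e_j-\mathcal Rf_t(z)\big)+O^*\big(V(I_{t,h})+h^{-1/2}\big).
$$
The main term is at least $c$. Also, $\log\varphi(\mathbf e_j-b)-\log\varphi(-b)=b_j-1/2$ for every $b\in\mathbb R^d$ and $j\ge1$. Hence
$$
|\hat f_t^{\,h}(y)-\mathcal Rf_t(z)|\le B_T\big(V(I_{t,h})+h^{-1/2}\big).\tag{18}
$$
If the remainder exceeds half the main term, or if $h<\log^2T$, then (18) holds because the estimate is projected onto a fixed ball.

**Step 3: Adaptation.** Let $h_t$ be the largest dyadic $h\le m$ with $V(I_{t,h})\le h^{-1/2}$, or $1$ if there is none. For each dyadic $h\le h_t$, the error is at most $2B_Th^{-1/2}$. So $h_t$ passes test (8), and
$$
|\hat f_t(y)-\mathcal Rf_t(z)|\le6B_T\,h_t^{-1/2}.
$$
This bound is uniform over $r$-regular $z$.

If $h_t=h$ and $2h\le m$, then $V(I_{t,2h})>(2h)^{-1/2}$. Since $\sum_tV(I_{t,2h})\le5hV$, there are at most $CVh^{3/2}$ such times. Summing over dyadic $h$,
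$$
\frac1T\sum_t\frac1{h_t}\le\frac2m+\frac{CV\sqrt m}{T}\le\frac Cm\le C\Delta_T .
$$
As $CB_T^2\le T^\beta$ for large $T$, the theorem follows. ∎

### A.6 Proof of Corollary 4.3

Apply Theorem 4.2 with $\beta/2$ and $\eta/4$, and with $r$ chosen below. The case $m<T^{\beta/4}$ is again trivial. Otherwise $\mathcal Rz=Q(z-\mu_0)$ with $|\mu_0|\le C_0$. Let $e_t$ denote the supremum error at time $t$, so that $T^{-1}\sum_te_t^2\le T^{\beta/2}\Delta_T$.

**Step 1: The matrices in a common frame.** Let $J_t(y)$ have columns $\hat f_t(y+\mathbf e_j)-\hat f_t(y)$. Call $y$ *good at $t$* if $Q^\top y$ is at distance at least $C_0+2$ from all $d$ hyperplanes $\{z:(W(t)z)_i=0\}$.

For good $y$, the points $\mathcal R^{-1}(\pm y+\mathbf e_j)$, $0\le j\le d$, lie in the same linear pieces of $f_t$ as $\pm Q^\top y$. They are at distance at least one from the hyperplanes, so they are $r$-regular for $r$ small in terms of $|y|$. The two pieces have opposite activation patterns. With $\Sigma_y=\operatorname{diag}(\operatorname{sign}(W(t)Q^\top y))$, it follows that
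$$
J_t(y)+J_t(-y)=(1+a_0)\,QW(t)Q^\top+O(e_t),\tag{19}
$$
$$
J_t(y)-J_t(-y)=(1-a_0)\,Q\Sigma_yW(t)Q^\top+O(e_t).\tag{20}
$$

Fix $2d^2+1$ vectors, any $d$ of which are linearly independent. After scaling them by a large constant, at most $d-1$ of them lie within $C_0+2$ of any hyperplane through the origin. A majority is then good at every $t$. The entrywise median of the left sides of (19), divided by $1+a_0$, is a matrix
$$
\tilde W(t)=QW(t)Q^\top+O(e_t).
$$

**Step 2: The causal axes.** Draw a uniform time $t_1$. With probability at least $1-\eta/4$, we have $e_{t_1}^2\le CT^{\beta/2}\Delta_T$.

Draw $y_1,\dots,y_n$ independently and uniformly on a centered sphere. The angle between any two rows of $W(t_1)$ is at least $c$. For a large constant $n$, the $d$ rows therefore receive distinct sign sequences with probability at least $1-\eta/4$. For a large constant radius, all the $y_l$ are good at $t_1$ with probability at least $1-\eta/4$. Now fix $r$ small enough for all the points used in Steps 1 and 2. This is possible because $C_0$ does not depend on $r$.

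Multiplying (20) on the right by $\tilde W(t_1)^{-1}/(1-a_0)$ estimates $Q\Sigma_{y_l}Q^\top$ within $O(e_{t_1})$. The matrix $\sum_l2^lQ\Sigma_{y_l}Q^\top$ has distinct integer eigenvalues. Diagonalizing its symmetrized estimate gives an orthogonal matrix $\hat Q=Q\Pi+O(e_{t_1})$ for a signed permutation $\Pi$. If $e_{t_1}$ exceeds a small constant, this bound holds for any orthogonal $\hat Q$. Setting $\hat W(t)=\hat Q^\top\tilde W(t)\hat Q$ proves (a).

**Step 3: The mixing coefficients.** Apply (7) to each whole pure trajectory, using the same functions $\Phi_y$. Lemma A.1 holds on all of these trajectories except with probability $K/T$. Step 2 of Appendix A.5 and Step 1 above then give
$$
\tilde W^{(k)}=QW^{(k)}Q^\top+O(\bar e),\qquad \bar e^{\,2}=T^{\beta/2}\Delta_T .
$$
Let $\hat\alpha(t)$ minimize $\|\tilde W(t)-\sum_k\alpha_k\tilde W^{(k)}\|_F$ over the simplex. Comparing with the true $\alpha(t)$ gives
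$$
\sigma_*|\hat\alpha(t)-\alpha(t)|\le\Big\|\sum_k(\hat\alpha_k(t)-\alpha_k(t))W^{(k)}\Big\|_F\le C(e_t+\bar e).
$$
Squaring and averaging proves (b). ∎

### A.7 Proof of Theorem 4.4

We use two standard facts (Tsybakov, 2009, Chapter 2).

- **Varshamov–Gilbert.** For $n\ge8$, there are at least $2^{n/8}$ binary words of length $n$ with pairwise Hamming distance at least $n/8$.
- **Fano.** If $M$ distributions each have Kullback–Leibler divergence at most $D$ from a common distribution, every test among them has average success probability at most $(D+\log2)/\log M$.

**(a)** Tile $[0,1]^d$ with $n=s^{-d}$ cubes of side $s$. In each cube, define a twist that rotates the first two coordinates about the center. The angle is a smooth function of the distance to the center divided by $s$. It equals a small positive constant up to distance $s/8$ and vanishes beyond $s/4$.

For a binary word $\xi$, let $H_\xi$ apply the twist in the cubes with $\xi_j=1$, and be the identity elsewhere. This map preserves volume, fixes the origin, and moves points by at most $s$. It satisfies $\|DH_\xi-I_d\|\le1/2$ when the angle is small. Set $g_\xi=H_\xi^{-1}$.

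The observed chain has transition density $\varphi(H_\xi(x')-f(H_\xi(x)))$. Its log-ratio to $\varphi(x'-f(x))$ has absolute value at most $Cs(1+|x'-f(x)|)$. The conditional $\chi^2$ divergence is therefore at most $Cs^2$, and the divergence of the whole trajectory from the model $g=\mathrm{id}$ is at most $CTs^2$. Choose $s\asymp T^{-1/(d+2)}$ with a small constant and with $1/s$ an integer. Then every test among the Varshamov–Gilbert words has average success probability at most $1/4$.

In each cube, consider two sets. The *inner set* consists of points within $s/8$ of the center whose first two coordinates are at distance at least $s/16$ from those of the center. The *outer set* consists of points farther than $s/4$ from the center. Both are preserved by every $H_\xi$ and have volume at least $cs^d$.

By Lemma A.1(b), the conditional probabilities of visiting any one of these sets sum to at least $cTs^d\asymp s^{-2}$. The Chernoff bound for adapted indicators shows that, with probability $1-o(1)$, every such set is visited at least $cTs^d$ times.

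On this event, let $\|\cdot\|_T$ be the empirical $L^2$ norm over the observations. Let $\xi\ne\xi'$ be two of the words, let $\mathcal R$ be a rigid motion, and put $b=\sup_{[0,1]^d}|\mathcal Rx-x|$. Since $\mathcal R-\mathrm{id}$ is affine, its norm is at least $b/2$ throughout a fixed fraction of the cubes. The outer and inner sets give, respectively,
$$
\|\mathcal RH_\xi-H_{\xi'}\|_T\ge cb,\qquad \|\mathcal RH_\xi-H_{\xi'}\|_T\ge cs-b .
$$
Thus the latent paths associated with different words are at distance at least $c's$, even after rigid alignment. An estimate within $c's/2$ of the true path determines $\xi$. If this occurred with probability greater than $1/2$ for every word, we would have a test with success probability at least $1/2-o(1)$, a contradiction.

**(b)** Divide time into $n=\lceil(V^2T)^{1/3}\rceil$ nearly equal blocks. On block $j$, set $\alpha_1(t)=b\,\xi_j$, where $b=c_2(V/T)^{1/3}$. For small $c_2$, these coefficients lie in $[0,1]$ and the variation is at most $nb\le V$.

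Stability gives $\mathbb E|z_t|^2\le C$. The divergence from the model $\alpha_1\equiv0$ is therefore at most $CTb^2\le Cc_2^2n$. Distinct Varshamov–Gilbert words give trajectories at time-averaged squared distance at least $cb^2$. For small $c_2$ and large $T$, Fano's inequality proves the claim. ∎
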